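# When Is the Difference Small? Bounding Entity Contrasts in Description Logics

Claude

*Autonomous unpublished manuscript*

**Abstract.** A contrastive explanation (CE) for "why is $x$ an instance of $C$, and not $y$?" reports only the difference between two justifications. It may therefore stay short while the justifications grow with the data. We ask which ontologies guarantee this. We study two kinds of CEs: the *renamed* ones computed by the algorithm of Mahmood et al., and the more general *mirrored* ones, which may give $y$ any assertions that $x$ has. We assume that assertions contain no complex concepts and that some justification of the fact avoids $y$. Like that algorithm, we do not minimize hypotheses against the rest of the knowledge base. In $\mathcal{EL}$, there is always a mirrored CE of size linear in the TBox and $C$, whatever the ABox. For every fixed $\mathcal{ALC}$ TBox and concept, and for either kind of CE, the worst-case size of a smallest CE is either bounded or linear in the ABox. We characterize the bounded case algebraically and prove that recognizing it is NExpTime-complete. A bound that exists is at most triply exponential, and this is optimal.

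**Keywords:** Description logic · Contrastive explanations · Justifications · Absorption

## 1 Introduction

An entailment of a description logic (DL) knowledge base (KB) is usually explained by a justification, a minimal set of axioms from which it follows. When the TBox is recursive, justifications can be as large as the data. A user who asks why $P$ holds *rather than* $Q$ needs less, since whatever the two cases share can be left out [8].

Mahmood, Sharma, Ngonga Ngomo and Tiwari [10] define contrastive explanations (CEs) on this basis. They take a justification for the *fact* $C(x)$ and a hypothetical justification for the *foil* $C(y)$, and cancel the common part. Their Theorem 2 gives a family of KBs with growing justifications and a CE of size two, and the CEs in their experiments are also small. This raises a question that, to our knowledge, has not been asked: *for which ontologies is the size of a contrastive explanation independent of the amount of data?*

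**Example 1.** An ABox lists software releases $u_1,\dots,u_{n+1}$ using the assertions $\mathsf{next}(u_i,u_{i+1})$, $\mathsf{Works}(u_1)$ and $\mathsf{Fails}(u_{n+1})$. Nothing is known about Bob.

Suppose that Alice audited $u_1$, and that the TBox states $\mathsf{Fails}\sqsubseteq\mathsf{Doomed}$ and $\exists\mathsf{next}.\mathsf{Doomed}\sqsubseteq\mathsf{Doomed}$. Justifying that Alice audited a doomed release takes the whole chain. The contrast with Bob takes two assertions: she audited $u_1$, and he is not known to have done so.

Suppose instead that Alice audited $u_1,\dots,u_n$, and that the TBox states $\mathsf{Works}\sqsubseteq\mathsf{LastGood}\sqcup\forall\mathsf{next}.\mathsf{Works}$ and $\mathsf{Works}\sqcap\mathsf{Fails}\sqsubseteq\bot$. Reasoning by cases, in the style of [12], shows that she audited a last good release. Now every contrast with Bob lists all $n$ audits. □

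We answer the question for $\mathcal{ALC}$ and two kinds of CEs. A *renamed* CE replaces $x$ by $y$ throughout a justification, as the algorithm of [10] does. A *mirrored* CE may give $y$ any assertions that $x$ has. Throughout, assertions use only concept and role names, some justification of the fact avoids $y$, and hypotheses are not minimized against the rest of the KB. Our contributions are the following.

- In $\mathcal{EL}$, a mirrored CE of size linear in the TBox and $C$ can always be computed in polynomial time. Renaming can be worse by an unbounded factor (Theorem 1 and Example 2).
- For every fixed $\mathcal{ALC}$ TBox and concept, the worst-case size of a smallest renamed (resp. mirrored) CE over ABoxes of size $n$ is $O(1)$ or $\Theta(n)$. The dividing line is *absorption*, a notion from universal algebra (Theorem 2).
- Deciding which case applies is NExpTime-complete, for either kind (Theorem 3).
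- In the bounded case, the bound is at most triply exponential in the TBox and $C$. There are bounded cases in which *every* CE for some question has triply exponential size, whether mirrored or not (Theorem 4).

After the related work, Section 2 fixes notation and Section 3 defines boundedness. Section 4 proves the results, and Section 5 concludes.

**Related Works.** The closest work is [10], whose complexity results treat the TBox and the ABox together as input. Koopmann et al. [7] study a pattern-based notion of CE. They show that its conflict-minimal explanations can be exponential in the size of the whole input. Neither paper characterizes when a bound holds for all ABoxes. Recent work on minimal supports concerns their size and number in recursive Datalog [13], and whether a given fact occurs in one [6].

Bounding the size of *entire* justifications is essentially first-order rewritability. Bienvenu et al. [5] proved this problem NExpTime-complete for $\mathcal{ALC}$ by a translation to constraint satisfaction, which we also use. Rewritability does not settle our question, as the first query in Example 1 is not first-order rewritable.

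Absorption is due to Barto and Kozik [4], and its use for bounding minimal conflicting sets of constraints appears in [3]. Our upper bounds for $\mathcal{ALC}$ rely on a theorem of Barto and Bulín [1]. Our size lower bound uses relations of Barto and Draganov [2], which simplify a construction of Zhuk [14]. The concepts that hide information from the ABox in Lemma 4 adapt a device of Lutz and Wolter [9].

## 2 Preliminaries

We use the standard syntax and semantics of $\mathcal{ALC}$ and of its fragment $\mathcal{EL}$, which allows only $\top$, $\sqcap$ and $\exists$. As usual when the data is varied separately, an *assertion* has the form $A(a)$ or $r(a,b)$ for a concept name $A$ or a role name $r$. This also applies to hypothesized assertions. A KB $\mathcal K=(\mathcal T,\mathcal A)$ is identified with $\mathcal T\cup\mathcal A$. We write $[x\mapsto y]$ for replacing every occurrence of $x$ by $y$.

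**Contrastive Explanations.** A *contrastive question* (CQ) in $\mathcal K$ is a pair $(C(x),C(y))$ with $\mathcal K\models C(x)$ and $\mathcal K\not\models C(y)$. In particular, $\mathcal K$ is consistent. A *justification* $\mathcal J_P$ is a minimal subset of $\mathcal K$ that entails $C(x)$. A *foil justification* $\mathcal J_Q$ consists of axioms of $\mathcal T$ and arbitrary assertions. It must be consistent with $\mathcal T$ and entail $C(y)$, and no proper subset may entail $C(y)$.

**Definition 1 (after [10]).** Let $\mathcal J_t=\mathcal J_Q\cap\mathcal K$. The CE given by $\mathcal J_P$ and $\mathcal J_Q$ is $\langle\mathcal E_{\rm fact},\mathcal E_{\rm foil+},\mathcal E_{\rm foil-}\rangle$, where

- $\mathcal E_{\rm fact}=\{\alpha\in\mathcal J_P\setminus\mathcal J_t\mid\alpha[x\mapsto y]\notin\mathcal J_t\}$,
- $\mathcal E_{\rm foil+}=\{\alpha\in\mathcal J_t\setminus\mathcal J_P\mid\alpha[y\mapsto x]\notin\mathcal J_P\}$,
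- $\mathcal E_{\rm foil-}=\mathcal J_Q\setminus\mathcal K$, the *hypothesis*.

Its *size* is the number of axioms in these three sets.

The size is at most that of the symmetric difference of $\mathcal J_P$ and $\mathcal J_Q$. As in [10], conflicts between the hypothesis and $\mathcal A$ are permitted and do not count towards the size.

One convention needs comment. Definition 2 of [10] asks that a hypothesis be minimal relative to all of $\mathcal K$, but the algorithm of Theorems 3 and 4 there does not enforce this. For $\mathcal T=\{A_1\sqcap A_2\sqsubseteq C,\ A_1\sqcap A_3\sqsubseteq C\}$ and $\mathcal A=\{A_1(x),A_2(x),A_3(y)\}$, it hypothesizes $A_1(y)$ and $A_2(y)$, although $A_1(y)$ suffices. We follow the algorithm. The stricter reading only removes CEs, so our lower bounds on size hold under it too. We claim the upper bounds only for Definition 1.

**Types and Homomorphisms.** Fix an $\mathcal{ALC}$ TBox $\mathcal T$ and concept $C$. The *size* of $(\mathcal T,C)$ is its total number of symbols, while $|\mathcal T|$ counts axioms. Let $\mathsf{cl}$ be the set of subconcepts of $\mathcal T$ and $C$, and let $\Sigma$ be the set of their concept and role names. Assertions outside $\Sigma$ affect neither consistency nor the instances of $C$, so we may assume that ABoxes are over $\Sigma$.

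The *type* of an element of an interpretation is the set of concepts in $\mathsf{cl}$ that it satisfies. Let $B$ be the set of types realized in models of $\mathcal T$, and let $F=\{t\in B\mid C\notin t\}$. We assume $F\ne\emptyset$, since otherwise there are no CQs. The $\Sigma$-structure $\mathbb B$ has domain $B$, with $A^{\mathbb B}=\{t\mid A\in t\}$. A pair $(t,t')$ is in $r^{\mathbb B}$ if

- for all $\forall r.E\in\mathsf{cl}$, $\forall r.E\in t$ implies $E\in t'$, and
- for all $\exists r.E\in\mathsf{cl}$, $E\in t'$ implies $\exists r.E\in t$.

It can be computed in exponential time. Reading ABoxes as structures, we have the following standard fact (see [5, 9]).

**Fact 1.** *A map $h$ from individuals to $B$ is a homomorphism $\mathcal A\to\mathbb B$ iff $\mathcal T\cup\mathcal A$ has a model in which each individual $a$ has type $h(a)$.*

Individuals that do not occur in $\mathcal A$ are treated as isolated elements. Recall also that every finite structure maps homomorphically to a *core*, an induced substructure all of whose endomorphisms are automorphisms.

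**Absorption.** A *polymorphism* of a structure $\mathbb D$ with domain $D$ is a homomorphism $f:\mathbb D^k\to\mathbb D$. It is *idempotent* if $f(a,\dots,a)=a$ for all $a$. Let $V\subseteq W$ be unary relations of $\mathbb D$. Then $V$ *absorbs* $W$ if some idempotent polymorphism returns an element of $V$ whenever all its arguments are in $W$ and at most one is outside $V$.

A *Jónsson chain* for $(V,W)$ is a sequence of ternary polymorphisms $d_1,\dots,d_n$ such that $d_j(V,W,V)\subseteq V$ for all $j$ and, for all $a,a'\in D$ and $j<n$,
$$d_1(a,a,a')=a,\qquad d_j(a,a',a')=d_{j+1}(a,a,a'),\qquad d_n(a,a',a')=a'.\tag{1}$$
These identities make every $d_j$ idempotent.

**Fact 2 (Barto and Bulín [1]).** *Let $\mathbb D$ be a finite structure with finitely many relations, all of arity at most two, including a nonempty unary relation $V$. If there is a Jónsson chain for $(V,D)$, then $V$ absorbs $D$ by a polymorphism of arity at most $2^{3^{|D|}}$. Given $\mathbb D$ and $V$, deciding whether $V$ absorbs $D$ is in NP.*

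## 3 Bounded Contrast in Description Logics

### 3.1 Formalizing Boundedness

Lipton's difference condition [8] asks for something in the history of the fact whose counterpart is missing for the foil. A short CE need not supply this. If $\exists\mathsf{knows}.C\sqsubseteq C$ is in the TBox, the hypothesis $\mathsf{knows}(y,x)$ entails the foil while saying nothing about why $x$ is in $C$. We therefore consider hypotheses made of counterparts.

**Definition 2.** A CE is *renamed* if $\mathcal J_Q=\mathcal J_P[x\mapsto y]$. It is *mirrored* if $\mathcal E_{\rm foil-}\subseteq\mathcal A[x\mapsto y]$.

Every renamed CE is mirrored, but mirroring can be far more economical.

**Example 2.** Let $\mathcal T=\{A_1\sqcap\exists r.A_2\sqsubseteq C,\ \exists s.A_1\sqcap\exists r.A_2\sqsubseteq A_2\}$ and, for $n\ge1$,
$$\mathcal A=\{A_1(x),\,r(x,u_1),\,A_2(u_{n+1})\}\cup\{r(u_i,u_{i+1}),\,s(u_i,x)\mid 1\le i\le n\}.$$
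The only justification for $C(x)$ is the whole KB, so the renamed CE for $(C(x),C(y))$ has size $2n+4$. There is a mirrored CE of size three, namely $\langle\{r(x,u_1)\},\emptyset,\{A_1(y),r(y,u_1)\}\rangle$. □

We call a foil *external* if some justification for $C(x)$ does not mention $y$, and *blank* if $\mathcal A$ does not mention $y$. A foil that is not external may have no mirrored CE at all. This happens for $\mathcal T=\{A\sqsubseteq\forall r.\neg A\}$, $\mathcal A=\{A(x),r(x,y)\}$ and $C=A\sqcap\exists r.\top$.

**Definition 3.** Let $\star\in\{\mathrm{ren},\mathrm{mir}\}$ stand for renamed or mirrored. Consider all CQs $(C(x),C(y))$ with an external foil in KBs $(\mathcal T,\mathcal A)$ with $|\mathcal A|\le n$. Let $\mathrm{ce}_\star(n)$ be the least $k$ such that each of them has a $\star$-CE of size at most $k$. We call $(\mathcal T,C)$ *$\star$-bounded* if the function $\mathrm{ce}_\star$ is bounded.

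### 3.2 Sufficient Sets

We next reduce the size of CEs to a quantity that is easier to handle. Let $\mathcal A_x$ be the set of assertions in $\mathcal A$ that mention $x$, and let $\mathcal A^-=\mathcal A\setminus\mathcal A_x$.

**Definition 4.** Let $\mathcal T\cup\mathcal A$ be consistent and entail $C(x)$, and let $y$ be fresh. A set $S\subseteq\mathcal A_x$ is

- *ren-sufficient* if $\mathcal T\cup\mathcal A^-\cup S\models C(x)$,
- *mir-sufficient* if $\mathcal T\cup\mathcal A\cup S[x\mapsto y]\models C(y)$.

Let $w_\star(n)$ be the least $k$ such that all such $\mathcal A$ and $x$ with $|\mathcal A|\le n$ have a $\star$-sufficient set of size at most $k$.

Sufficiency is preserved under supersets. The set $\mathcal A_x$ is ren-sufficient, and every ren-sufficient set is mir-sufficient. Hence $w_{\rm mir}(n)\le w_{\rm ren}(n)\le n$.

**Lemma 1.** *For both kinds, $w_\star(n)\le\mathrm{ce}_\star(n)\le 2w_\star(n)+|\mathcal T|$.*

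**Proof.** For the first inequality, take $\mathcal A$, $x$ and $y$ as in Definition 4. Since $F\neq\emptyset$, the pair $(C(x),C(y))$ is a CQ with a blank foil. The hypothesis of any $\star$-CE for it equals $S[x\mapsto y]$ for a $\star$-sufficient set $S$. That CE has size at least $|S|$.

For the second inequality, take a CQ with an external foil. Choose a minimal $\mathcal A_0\subseteq\mathcal A$ that avoids $y$ and satisfies $\mathcal T\cup\mathcal A_0\models C(x)$. Let $S$ be $\star$-sufficient for $\mathcal A_0$, with $|S|\le w_\star(n)$.

If $\star=\mathrm{ren}$, minimality of $\mathcal A_0$ gives $S=(\mathcal A_0)_x$. Take any justification $\mathcal J_P\subseteq\mathcal T\cup\mathcal A_0$. As it avoids $y$, the set $\mathcal J_P[x\mapsto y]$ is a foil justification. The two differ in $2|S|$ assertions.

If $\star=\mathrm{mir}$, the set $\mathcal T\cup\mathcal A_0\cup S[x\mapsto y]$ entails $C(y)$. It is consistent, since $y$ can be interpreted like $x$. It therefore contains a foil justification $\mathcal J_Q$. The set $\mathcal J_Q[y\mapsto x]\subseteq\mathcal T\cup\mathcal A_0$ entails $C(x)$, so it contains a justification $\mathcal J_P$. By minimality, $\mathcal A_0\subseteq\mathcal J_P$. Thus $\mathcal J_P\setminus\mathcal J_Q\subseteq S$ and $\mathcal J_Q\setminus\mathcal J_P\subseteq\mathcal T\cup S[x\mapsto y]$. The resulting CE is mirrored and has size at most $2|S|+|\mathcal T|$. □

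We divide $\mathcal A_x$ into *labels* and *links*. Labels have the form $A(x)$ or $r(x,x)$. We identify them with the names $A$ and $r$, so there are at most $|\Sigma|$ of them. Links have the form $\rho(x,u)$ with $u\ne x$. Here the *direction* $\rho$ is $r$ or $r^-$ for a role name $r\in\Sigma$, and $r^-(x,u)$ stands for $r(u,x)$.

## 4 Properties of Bounded Contrast

### 4.1 Mirrored Explanations in $\mathcal{EL}$

Example 2 shows that $\mathcal{EL}$ ontologies need not be ren-bounded. They are always mir-bounded.

**Theorem 1.** *Let $\mathcal T$ and $C$ be in $\mathcal{EL}$. Every CQ $(C(x),C(y))$ with an external foil has a mirrored CE of size at most $4|\mathsf{cl}|+|\mathcal T|$. Such a CE can be computed in polynomial time.*

**Proof.** In $\mathcal{EL}$, the product of two models is a model, and the type of a pair is the intersection of the types of its components. Hence $B$ is closed under intersection, and so are the homomorphisms into $\mathbb B$, pointwise. Let $\mathcal K=(\mathcal T,\mathcal A)$ entail $C(x)$. The intersection of all homomorphisms $\mathcal A\to\mathbb B$ is the homomorphism
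$$h_0(u)=\{E\in\mathsf{cl}\mid\mathcal K\models E(u)\}.$$

Let $S$ contain all labels and, for each $\exists r.E\in\mathsf{cl}$, one link $r(x,u)$ with $E\in h_0(u)$, if there is one. Then $|S|\le2|\mathsf{cl}|$. We show that $S$ is mir-sufficient.

Otherwise there is a homomorphism $h:\mathcal A\cup S[x\mapsto y]\to\mathbb B$ with $C\notin h(y)$. Let $h'$ agree with $h_0$, except that $h'(x)=h_0(x)\cap h(y)$. We check that $h'$ respects $\mathcal A_x$.

- The labels hold at both $h_0(x)$ and $h(y)$, and thus at their intersection.
- Links $r(u,x)$ are respected because $h'(x)\subseteq h_0(x)$.
- Consider a link $r(x,u)$ and $\exists r.E\in\mathsf{cl}$ with $E\in h_0(u)$. Then $\exists r.E\in h_0(x)$. Moreover, $S$ has a link $r(x,u')$ with $E\in h_0(u')\subseteq h(u')$, so $\exists r.E\in h(y)$.

So $h'$ is a homomorphism with $C\notin h'(x)$, which contradicts $\mathcal K\models C(x)$.

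The size bound follows from Lemma 1. The set $S$ and the minimal sets in the proof of that lemma can be found with polynomially many $\mathcal{EL}$ entailment tests. □

### 4.2 A Dichotomy for $\mathcal{ALC}$

Fact 2 concerns absorption of the whole domain. We need it for a unary relation $W$, and obtain this by placing a copy of $W$ in a separate sort.

**Lemma 2.** *Let $\mathbb D$ be a finite structure with finitely many relations, all of arity at most two, including unary relations $V\subseteq W$. Then $V$ absorbs $W$ iff there is a Jónsson chain for $(V,W)$. In that case a polymorphism of arity at most $2^{9^{|D|}}$ witnesses the absorption. Deciding whether $V$ absorbs $W$ is in NP.*

**Proof.** If $V=\emptyset$, projections witness both conditions. Otherwise, let $\bar W=\{\bar a\mid a\in W\}$ be a disjoint copy of $W$, and let $\bar V\subseteq\bar W$ be the copy of $V$. Let $\mathbb D'$ have domain $D'=D\cup\bar W$. Its relations are those of $\mathbb D$, the unary relations $D$ and $\bar V$, and $L=\{(\bar a,a)\mid a\in W\}$. By Fact 2, it suffices to show that the following are equivalent.

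1. $V$ absorbs $W$ in $\mathbb D$.
2. $\mathbb D$ has a Jónsson chain for $(V,W)$.
3. $\mathbb D'$ has a Jónsson chain for $(\bar V,D')$.
4. $\bar V$ absorbs $D'$ in $\mathbb D'$.

(1 ⇒ 2) Given an absorbing polymorphism $f$, put $d_j(a_1,a_2,a_3)=f(a_3,\dots,a_3,a_2,a_1,\dots,a_1)$, with $a_2$ in position $j$.

(2 ⇒ 3) Extend each $d_j$ to $\bar W^3$ by copying its action on $W^3$. Call a triple *mixed* if it meets both $D$ and $\bar W$. On a mixed triple, let $d_1$ return the first of the two arguments that lie in the same part, and let $d_j$ return the third argument for $j\ge2$.

Each coordinate of each relation of $\mathbb D'$ ranges over a single part, so the extended operations are polymorphisms. If $a$ and $a'$ lie in different parts, then $d_1(a,a,a')=a$, and every other application of a $d_j$ in (1) gives $a'$. So (1) holds. On a mixed triple in $\bar V\times D'\times\bar V$, each $d_j$ returns the first or the third argument, which is in $\bar V$.

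(3 ⇒ 4) This is Fact 2.

(4 ⇒ 1) An absorbing polymorphism $f$ preserves $D$ and $L$. It thus restricts to a polymorphism of $\mathbb D$ with $f(\bar a_1,\dots,\bar a_k)=\overline{f(a_1,\dots,a_k)}$ for $a_1,\dots,a_k\in W$. This restriction witnesses statement 1, with the same arity. □

We now define the structures to which the lemma is applied. Fix $\star$. Let $\mathbb G$, with domain $G$, be

- the product $\mathbb B\times\mathbb B$ if $\star=\mathrm{ren}$,
- its substructure on the diagonal $\{(t,t)\mid t\in B\}$ if $\star=\mathrm{mir}$.

For $t\in B$, let $\rho(t)$ be the set of $\rho$-successors of $t$ in $\mathbb B$, and let $\Lambda(t)$ be the set of labels that hold at $t$. A *profile* is a pair $p=(b,c)\in F\times B$. Intuitively, $c$ is a possible type of $x$, and $b$ is a type that keeps the foil outside $C$. Put
$$\Lambda_p=\Lambda(b)\cap\Lambda(c),\qquad V^p_\rho=G\cap(\rho(b)\times\rho(c)),\qquad W^p_\rho=G\cap(B\times\rho(c)).$$
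Let $\mathbb G_p$ expand $\mathbb G$ by unary symbols $V_\rho$ and $W_\rho$ for every direction $\rho$, interpreted as $V_\rho^p$ and $W_\rho^p$.

**Lemma 3.** *Let $\mathcal T\cup\mathcal A$ be consistent and entail $C(x)$, and let $S\subseteq\mathcal A_x$ contain all labels. Then $S$ fails to be $\star$-sufficient iff it has a* refutation, *that is, a profile $p$ and a homomorphism $h:\mathcal A^-\to\mathbb G$ such that*

1. *all labels are in $\Lambda_p$,*
2. *$h(u)\in W^p_\rho$ for every link $\rho(x,u)$ in $\mathcal A$, and*
3. *$h(u)\in V^p_\rho$ for every link $\rho(x,u)$ in $S$.*

**Proof.** Write $h=(h^1,h^2)$ and $p=(b,c)$. The conditions say exactly that $h^1$ extended by $x\mapsto b$ is a homomorphism $\mathcal A^-\cup S\to\mathbb B$, and that $h^2$ extended by $x\mapsto c$ is a homomorphism $\mathcal A\to\mathbb B$.

For $\star=\mathrm{ren}$, the two maps are independent. The second exists by consistency, and the first exists for some $b\in F$ iff $S$ is not sufficient. For $\star=\mathrm{mir}$, we have $h^1=h^2$. Together with $x\mapsto c$ and $y\mapsto b$, this is the same as a homomorphism $\mathcal A\cup S[x\mapsto y]\to\mathbb B$ that sends $y$ into $F$. Both cases follow by Fact 1. □

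**Theorem 2.** *Let $\mathcal T$ and $C$ be in $\mathcal{ALC}$, and let $\star\in\{\mathrm{ren},\mathrm{mir}\}$. The following are equivalent.*

- *(a) $(\mathcal T,C)$ is $\star$-bounded.*
- *(b) $\mathrm{ce}_\star(n)$ is not in $\Omega(n)$.*
- *(c) For every profile $p$, there are a profile $p'$ with $\Lambda_p\subseteq\Lambda_{p'}$, a structure $\mathbb D$ with at most $|B|^2$ elements, and homomorphisms $\mathbb G_p\to\mathbb D\to\mathbb G_{p'}$, such that $V_\rho$ absorbs $W_\rho$ in $\mathbb D$ for every direction $\rho$.*

*Hence $\mathrm{ce}_\star(n)$ is in $O(1)$ or in $\Theta(n)$. In the first case, for all $n$,*
$$w_\star(n)\le|\Sigma|+2|\Sigma|\,|B|^2\kappa,\qquad\text{where }\kappa=2^{9^{|B|^2}}.\tag{2}$$

**Proof.** By Lemma 1, we may work with $w_\star$ in place of $\mathrm{ce}_\star$. The implication (a) ⇒ (b) is trivial. Since $w_\star(n)\le n$, the dichotomy follows from the equivalence.

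**(c) ⇒ (a), with the bound (2).** Take $\mathcal A$ and $x$ as in Definition 4. Let $S$ be minimal among the sufficient sets that contain all labels. For each link $e\in S$, choose a refutation of $S\setminus\{e\}$.

Suppose that $S$ has more than $2|\Sigma||B|^2\kappa$ links. Then $\kappa$ of them have the same direction $\rho$ and refutations with the same profile $p$. Take $p'$, $\alpha:\mathbb G_p\to\mathbb D$ and $\beta:\mathbb D\to\mathbb G_{p'}$ from (c). By Lemma 2, $V_\rho$ absorbs $W_\rho$ in $\mathbb D$ by a polymorphism $f$ of arity $k\le\kappa$. Choose $k$ of these links, say $e_1,\dots,e_k$, with refutations $(p,h_1),\dots,(p,h_k)$. Define a homomorphism $h:\mathcal A^-\to\mathbb G$ by
$$h(u)=\beta\big(f(\alpha h_1(u),\dots,\alpha h_k(u))\big).$$

We claim that $(p',h)$ refutes $S$. Condition 1 holds as $\Lambda_p\subseteq\Lambda_{p'}$. Condition 2 holds as $\alpha$, $f$ and $\beta$ preserve all the relations $W_{\rho'}$. They also preserve all $V_{\rho'}$, so condition 3 holds for the links of $S$ other than $e_1,\dots,e_k$. For $e_i=\rho(x,u)$, all arguments of $f$ are in $W_\rho$, and all except possibly the $i$-th are in $V_\rho$. Absorption gives $h(u)\in V_\rho^{p'}$. This contradicts the sufficiency of $S$.

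**(b) ⇒ (c).** Write $p\preceq p'$ if $\Lambda_p\subseteq\Lambda_{p'}$ and there is a homomorphism $\mathbb G_p\to\mathbb G_{p'}$. This is a preorder on a finite set, and the property in (c) passes from a profile to all profiles below it. It therefore suffices to treat a maximal profile $p=(b,c)$, for which $p\preceq p'$ implies $p'\preceq p$. We show that a core $\mathbb D$ of $\mathbb G_p$ has the required absorptions. Then $\mathbb G_p\to\mathbb D\to\mathbb G_p$ proves (c).

We first turn the identities (1) into an ABox, in the manner of the usual indicator construction for polymorphisms. For $n\ge1$, take $n$ disjoint copies of $\mathbb G^3$, distinguished by subscripts. For all $a,a'\in G$ and $j<n$, identify
$$(a,a,a')_1\sim(a,a,a)_1,\qquad(a,a',a')_j\sim(a,a,a')_{j+1},\qquad(a,a',a')_n\sim(a',a',a')_n.\tag{3}$$
Let $\mathcal A_n^-$ be the quotient, read as an ABox. Obtain $\mathcal A_n$ by adding a new individual $x$ with the labels $\Lambda_p$, and a link $\rho(x,u)$ whenever the class $u$ contains a triple of $V^p_\rho\times W^p_\rho\times V^p_\rho$ from some copy. Fix one such copy as the *origin* of that link. We have $|\mathcal A_n|\le\gamma n$ for a constant $\gamma$.

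*Claim.* $\mathcal T\cup\mathcal A_n$ is consistent. If it entails $C(x)$, then every sufficient set has at least $n$ links.

*Proof of Claim.* For $1\le i\le n$, let $\pi_i$ be the first projection on the copies before $i$, the second projection on copy $i$, and the third projection on the copies after $i$. It respects (3), so it is a homomorphism $\mathcal A_n^-\to\mathbb G$. For every link $\rho(x,u)$, we have $\pi_i(u)\in W^p_\rho$. If the origin of the link is not $i$, then also $\pi_i(u)\in V^p_\rho$.

The second component of $\pi_1$, extended by $x\mapsto c$, is thus a homomorphism $\mathcal A_n\to\mathbb B$. This gives consistency. If $S$ has fewer than $n$ links, some copy $i$ is the origin of none of them. Then $(p,\pi_i)$ refutes $S$ together with all labels, so $S$ is not sufficient. ∎

If $\mathcal T\cup\mathcal A_n\models C(x)$ for all $n$, then $w_\star(\gamma n)\ge n$ for all $n$. As $w_\star$ is nondecreasing, this contradicts (b). So for some $n$ there is a homomorphism $g:\mathcal A_n\to\mathbb B$ with $b':=g(x)\in F$. Note that $\Lambda_p\subseteq\Lambda(b')$. Define a homomorphism $h:\mathcal A_n^-\to\mathbb G$ and a type $c'$ as follows.

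- If $\star=\mathrm{ren}$, let $h=(g,\pi_1^2)$, where $\pi_1^2$ is the second component of $\pi_1$. Let $c'=c$.
- If $\star=\mathrm{mir}$, let $h=(g,g)$. Put $\hat c=(c,c)$. By (3), the triples $(\hat c,\hat c,\hat c)_j$ all belong to one class. Let $c'$ be its image under $g$.

Let $p'=(b',c')$. In both cases $\Lambda(c)\subseteq\Lambda(c')$, and $h$ maps every triple of $(W_\rho^p)^3$, in any copy, into $W_\rho^{p'}$. For ren, this holds because $\pi_1$ is a projection on each copy. For mir, it holds because $(\hat c,\hat c,\hat c)$ carries the labels $\Lambda(c)$ and has all these triples as $\rho$-successors. Since the triples of $V^p_\rho\times W^p_\rho\times V^p_\rho$ are also linked to $x$, the map $h$ sends them into $V_\rho^{p'}$.

Consequently, the restriction of $h$ to copy $j$ is a homomorphism $\delta_j:\mathbb G_p^3\to\mathbb G_{p'}$ with $\delta_j(V^p_\rho,W^p_\rho,V^p_\rho)\subseteq V^{p'}_\rho$. By (3), the homomorphism $\eta(a)=\delta_j(a,a,a)$ does not depend on $j$. It shows that $p\preceq p'$. By maximality, there is a homomorphism $\mathbb G_{p'}\to\mathbb G_p$, and hence a homomorphism $\sigma:\mathbb G_{p'}\to\mathbb D$.

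As $\mathbb D$ is a core, the restriction $\tau$ of $\sigma\eta$ to $\mathbb D$ is an automorphism. Let $d_j$ be the restriction of $\tau^{-1}\sigma\delta_j$ to $\mathbb D^3$. These are idempotent polymorphisms of $\mathbb D$, so (3) yields (1). They satisfy $d_j(V_\rho,W_\rho,V_\rho)\subseteq V_\rho$ for every $\rho$. By Lemma 2, $V_\rho$ absorbs $W_\rho$ in $\mathbb D$. □

### 4.3 Complexity of Boundedness and Size of the Bound

Both remaining lower bounds come from one encoding.

A *constraint language* $\Gamma$ consists of a domain $\{0,1\}^m$, ternary relations $R_i$ indexed by $i\in\{0,1\}^\ell$ with $\ell\geq1$, and a nonempty subset $V$ of the domain. It is *presented* by a Boolean circuit that decides $(a_1,a_2,a_3)\in R_i$ from $i,a_1,a_2,a_3$, together with a propositional formula $\psi$ that defines $V$.

An *instance* is a finite set of constraints $R_i(v_1,v_2,v_3)$ on variables. A set $M$ of variables is *blocked* if no solution maps all of $M$ into $V$. A minimal blocked set of a satisfiable instance is *critical*. Let $\mathrm{crit}(\Gamma)$ be the supremum of the sizes of critical sets, or $0$ if there are none.

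**Lemma 4.** *From a presentation of $\Gamma$, one can compute in polynomial time an $\mathcal{ALC}$ pair $(\mathcal T,C)$ of linear size such that:*

- *(i) $w_{\rm ren}(n)\le\max(1,\mathrm{crit}(\Gamma))$ for all $n$;*
- *(ii) for every critical set $M$, some CQ $(C(x),C(y))$ over $\mathcal T$ with a blank foil has only CEs of size at least $|M|$.*

**Proof.** A *bit* is a concept $\forall s.\exists s'.Z$, with a different concept name $Z$ for each bit. We use four *registers* $\bar X^0,\dots,\bar X^3$ of $m$ bits each, and bits $\bar Y$ for the gates of the circuit. Concept names $I^0_j$ and $I^1_j$, for $j\le\ell$, specify an index. Let $\varphi$ be the Boolean combination stating that $\bar Y$ describes an accepting evaluation of the circuit on input $(\bar I^1,\bar X^1,\bar X^2,\bar X^3)$. It has one conjunct of constant size per gate.

For $k\in\{1,2,3\}$ and all applicable $j$, the TBox contains

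- **(T1)** $X^k_j\sqsubseteq\forall r_k.X^0_j$ and $\neg X^k_j\sqsubseteq\forall r_k.\neg X^0_j$,
- **(T2)** $I^0_j\sqcap I^1_j\sqsubseteq\bot$,
- **(T3)** $(I^0_1\sqcup I^1_1)\sqcap\dots\sqcap(I^0_\ell\sqcup I^1_\ell)\sqsubseteq\varphi$,
- **(T4)** $\exists r_k.\top\sqsubseteq U$, $\ \top\sqsubseteq\forall r_k.U$ and $\top\sqsubseteq\forall q.U$.

Let $C=U\sqcup\exists q.\neg\psi(\bar X^0)$. Interpreting all concept and role names as empty gives a model with no instance of $C$, so $F\ne\emptyset$.

An arbitrary ABox $\mathcal A$ determines an instance $\mathrm{inst}(\mathcal A)$. It has variables $(a,0),\dots,(a,3)$ for each individual $a$, where $(a,k)$ is identified with $(a',0)$ whenever $r_k(a,a')\in\mathcal A$. It has the constraint $R_i((a,1),(a,2),(a,3))$ whenever $\mathcal A$ contains $I_j^{i_j}(a)$ for all $j$. Call $a$ *exposed* if $U(a)\in\mathcal A$, or $a$ occurs in an $r_k$-assertion, or $a$ is the second argument of a $q$-assertion.

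*Claim.* Suppose that $\mathcal A$ contains no pair $I^0_j(a),I^1_j(a)$. In every model of $\mathcal T\cup\mathcal A$, the register contents form a solution of $\mathrm{inst}(\mathcal A)$. Conversely, every solution arises from a model in which $q$ is interpreted as in $\mathcal A$ and $U$ is the set of exposed individuals.

*Proof of Claim.* The first part follows from (T1)–(T3). For the second, read $\mathcal A$ as an interpretation and add the exposed individuals to $U$. Add a new element that belongs to all the names $Z$, and make it an $s'$-successor of every individual.

For each individual $a$, add new elements $e_a$ and $e'_a$ with edges $s(a,e_a)$ and $s'(e_a,e'_a)$. Now the bit $\forall s.\exists s'.Z$ holds at $a$ iff $e'_a\in Z$. So all bits of all individuals can be set freely. Set the registers according to the solution. Where $a$ has a complete index, set $\bar Y$ according to the evaluation of the circuit. The individuals then satisfy (T1)–(T4), and the new elements satisfy them vacuously. ∎

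By the claim, a consistent $\mathcal T\cup\mathcal A$ entails $C(x)$ iff $x$ is exposed or the set $M_x=\{(u,0)\mid q(x,u)\in\mathcal A\}$ is blocked.

**(i)** If $x$ is exposed, a single assertion that exposes it is ren-sufficient. Otherwise, take a critical set $M\subseteq M_x$, and let $S$ contain one assertion $q(x,u)$ for each variable of $M$.

As $x$ is not exposed, its four variables are identified with no others. Take any model of $\mathcal T\cup\mathcal A^-\cup S$. Its register contents outside $x$ extend to a solution of $\mathrm{inst}(\mathcal A)$, by copying the values for $x$ from any solution. Since $M$ is blocked, the model satisfies $C(x)$. Hence $S$ is ren-sufficient.

**(ii)** Take an instance with critical set $M$. Use an individual for each variable and each constraint, and a further individual $x$. For each constraint $e=R_i(v_1,v_2,v_3)$, assert $I_j^{i_j}(e)$ and $r_k(e,v_k)$ for all $j$ and $k$. Assert $q(x,v)$ for each $v\in M$.

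The instance determined by this ABox is the given one, up to unconstrained variables. So the KB is consistent and entails $C(x)$, and the entailment is lost when any $q(x,v)$ is removed. Every justification $\mathcal J_P$ therefore contains all these assertions.

Let $y$ be blank, and suppose that a foil justification $\mathcal J_Q$ contains one of them, $q(x,v)$. By minimality, $\mathcal J_Q\setminus\{q(x,v)\}$ has a model that falsifies $C(y)$. In $\mathcal{ALC}$, we may assume that distinct names denote distinct elements. Add the $q$-edge from $x$ to $v$, and add $v$ to $U$. The names $q$ and $U$ occur in $\mathcal T$ only in (T4), so the result is a model of $\mathcal J_Q$. It still falsifies $C(y)$, a contradiction.

Since $q(y,v)$ is not in the KB either, $q(x,v)\in\mathcal E_{\rm fact}$ for all $v\in M$. □

**Theorem 3.** *For each $\star\in\{\mathrm{ren},\mathrm{mir}\}$, deciding whether an $\mathcal{ALC}$ pair $(\mathcal T,C)$ is $\star$-bounded is NExpTime-complete.*

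**Proof. Membership:** Compute $\mathbb B$, and accept if $F=\emptyset$. Otherwise, for each of the exponentially many profiles, guess the profile $p'$, the structure $\mathbb D$ and the two homomorphisms of Theorem 2(c). Verify them, using the NP procedure of Lemma 2 for each absorption. All these objects have exponential size.

**Hardness:** We reduce from 3-colourability of an undirected graph $H$ on $\{0,1\}^m$ whose edges are given by a circuit. This problem is NExpTime-complete [11].

The domain of $\Gamma$ contains three *colours* and the *graph elements* $(v,\epsilon)$, for vertices $v$ and bits $\epsilon$. We code them by strings of length $m+2$. Unused strings belong to no relation and not to $V$. Define:

- $\mathsf{Edge}$: all pairs of distinct colours, and all $((v,\epsilon),(v',\epsilon'))$ such that $vv'$ is an edge;
- $\mathsf{One}$: all colours and all $(v,1)$;
- $\mathsf{Imp}$: all triples of colours, and all triples of graph elements whose bits satisfy $\epsilon_1\to\epsilon_2\vee\epsilon_3$;
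- $V$: all colours and all $(v,0)$.

We make $\mathsf{Edge}$ and $\mathsf{One}$ ternary by repeating the last entry, and assign the empty relation to the unused index. This language has a presentation of polynomial size. Let $(\mathcal T,C)$ be given by Lemma 4.

Suppose that $H$ has a 3-colouring $\chi$. Map each $(v,\epsilon)$ to $\chi(v)$, fix the colours, and map the unused strings to any colour. This map preserves all relations, and its range lies in $V$. So no satisfiable instance has a blocked set, and $\mathrm{crit}(\Gamma)=0$. By Lemmas 4(i) and 1, $(\mathcal T,C)$ is bounded for both kinds.

Now suppose that $H$ is not 3-colourable. Choose a vertex $z_0$ in a connected component that is not 3-colourable. For $n\ge1$, form an instance whose variables are the vertices of $H$ and new variables $z_1,\dots,z_n,u_1,\dots,u_n$. Its constraints are $\mathsf{Edge}(v,v')$ for all edges $vv'$, $\mathsf{One}(z_0)$, and $\mathsf{Imp}(z_{j-1},z_j,u_j)$ for $1\le j\le n$.

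We show that $M=\{u_1,\dots,u_n,z_n\}$ is critical. No relation mixes colours with graph elements. By the choice of $z_0$, every solution thus maps all $z_j$ and $u_j$ to graph elements, and gives $z_0$ the bit $1$. If all $u_j$ have the bit $0$, then $z_n$ has the bit $1$. So $M$ is blocked.

For minimality, map each vertex $v$ to $(v,1)$, and map the new variables to graph elements with the following bits. To leave only $u_j$ outside $V$ among the members of $M$, give the bit $1$ exactly to $z_1,\dots,z_{j-1}$ and $u_j$. To leave only $z_n$ outside, give it exactly to $z_1,\dots,z_n$. These are solutions. By Lemma 4(ii), the size of smallest CEs is unbounded, for either kind. □

It remains to determine how large the bound can be.

**Theorem 4.**

1. *If an $\mathcal{ALC}$ pair $(\mathcal T,C)$ of size $z$ is $\star$-bounded, then $\mathrm{ce}_\star(n)\le2^{2^{2^{O(z)}}}$ for all $n$.*
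2. *For every $m\ge2$, there is an $\mathcal{ALC}$ pair $(\mathcal T,C)$ of size $O(m)$ that is both ren-bounded and mir-bounded, and for which some CQ with a blank foil has only CEs of size at least $2^{2^{2^m-2}}$.*

**Proof.** Part 1 follows from (2) and Lemma 1, since $|B|\le2^z$.

For part 2, let $N=2^m-2$. We use the domain $\{-1,0,\dots,N\}$, the set $V=\{N\}$, and the following relations from [2], for $0\le i\le N$:
$$R_i=\Big(\big(\{-1,\dots,i-1\}\times\{-1,i\}^2\big)\setminus\{(-1,i,i)\}\Big)\cup\{(j,j,j)\mid i<j\le N\}.$$
Code both elements and indices by adding one and writing the result in $m$ bits, and put $R_{-1}=\emptyset$. Membership in $R_i$ takes a constant number of comparisons, so this language $\Gamma$ has a presentation of size $O(m)$. By Lemmas 4 and 1, it suffices to show that $\mathrm{crit}(\Gamma)=2^{2^N}$.

**Upper bound:** Barto and Draganov [2, Section 2.5] prove that these relations have a polymorphism $f$ of arity $k=2^{2^N}+1$ that returns $a$ whenever all but at most one of its arguments equal $a$.

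Suppose that a critical set $M$ has distinct members $v_1,\dots,v_k$. For each $i$, choose a solution that maps $M\setminus\{v_i\}$ to $N$. Applying $f$ to these solutions gives a solution that maps all of $M$ to $N$. This is a contradiction.

**Lower bound:** We recast the binary counting argument of [2] as an instance. For $0\le t\le2^N$, let $P_t$ be the set of positions of ones in the binary expansion of $t$. For $t\ge1$, let $i_t=\min P_t$. Then
$$P_{2^N}=\{N\},\qquad P_{t-1}=(P_t\setminus\{i_t\})\cup\{0,\dots,i_t-1\},\qquad P_0=\emptyset.$$

The variables are the nodes of a complete binary tree with its root at level $0$ and its leaves at level $2^N$. For each node $v$ at level $t-1$ with children $v'$ and $v''$, impose $R_{i_t}(v,v',v'')$. Let $M$ be the set of the $2^{2^N}$ leaves.

Consider the solutions of the subtree below a node at level $t$ that map all its leaves to $N$. We claim that the values they give to that node are exactly those in $P_t$. This holds at the leaves. For the inductive step, the triples of $R_{i_t}$ whose last two entries lie in $P_t$ are

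- $(j,i_t,i_t)$ for $0\le j<i_t$, and
- $(j,j,j)$ for $j\in P_t\setminus\{i_t\}$.

Their first entries form $P_{t-1}$, as claimed. Since $P_0=\emptyset$, the set $M$ is blocked.

Now fix a leaf, and assign $-1$ to all nodes on the path from the root to it. Assign $i_t\in P_t$ to the sibling of the path node at level $t$. By the claim, this extends to the sibling's subtree with all leaves mapped to $N$. Both $(-1,-1,i_t)$ and $(-1,i_t,-1)$ belong to $R_{i_t}$, so we obtain a solution in which every other leaf has the value $N$. Hence $M$ is critical. □

## 5 Concluding Remarks

We have determined, for renamed and mirrored CEs with external foils, when contrasting two individuals gives an explanation whose size is independent of the data. For an $\mathcal{ALC}$ TBox and concept, either there is such a bound or the worst case is linear in the ABox. The two cases can be told apart in NExpTime, although the bound may be triply exponential. For $\mathcal{EL}$, the construction in Theorem 1 is a polynomial-time alternative to renaming that guarantees a small explanation on every ABox.

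*Future Work.* The reduction in Theorem 3 also shows that boundedness is NExpTime-hard when arbitrary CEs are admitted. We do not know whether that problem is decidable. Decidability is likewise open for the class of all CEs with divergence zero in the sense of [10], for hypotheses minimized against the whole KB, and for concept foils. Number restrictions would need a different method, because Fact 1 fails for them.

## References

1. Barto, L., Bulín, J.: Deciding absorption in relational structures. Algebra Universalis 78(1), 3–18 (2017). arXiv:1601.06450
2. Barto, L., Draganov, O.: The minimal arity of near unanimity polymorphisms. Mathematica Slovaca 69(2) (2019). arXiv:1712.01731
3. Barto, L., Kazda, A.: Deciding absorption. International Journal of Algebra and Computation 26(5) (2016). arXiv:1512.07009
4. Barto, L., Kozik, M.: Absorbing subalgebras, cyclic terms, and the constraint satisfaction problem. Logical Methods in Computer Science 8(1) (2012)
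5. Bienvenu, M., ten Cate, B., Lutz, C., Wolter, F.: Ontology-based data access: A study through disjunctive Datalog, CSP, and MMSNP. ACM Transactions on Database Systems 39(4) (2014)
6. Bienvenu, M., Figueira, D., Lafourcade, P.: How hard is it to decide if a fact is relevant to a query? arXiv:2604.22422 (2026)
7. Koopmann, P., Mahmood, Y., Ngonga Ngomo, A.-C., Tiwari, B.: Can you tell the difference? Contrastive explanations for ABox entailments. arXiv:2511.11281 (2025)
8. Lipton, P.: Contrastive explanation. Royal Institute of Philosophy Supplement 27, 247–266 (1990)
9. Lutz, C., Wolter, F.: The data complexity of description logic ontologies. Logical Methods in Computer Science 13(4) (2017)
10. Mahmood, Y., Sharma, A., Ngonga Ngomo, A.-C., Tiwari, B.: Rethinking explanations: Formalizing contrast in description logics. arXiv:2605.01442 (2026)
11. Papadimitriou, C.H., Yannakakis, M.: A note on succinct representations of graphs. Information and Control 71(3), 181–185 (1986)
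12. Schaerf, A.: On the complexity of the instance checking problem in concept languages with existential quantification. Journal of Intelligent Information Systems 2(3), 265–278 (1993)
13. Thapa, R.B., Staab, S.: Causality and minimal supports in recursive Datalog. arXiv:2607.16443 (2026)
14. Zhuk, D.N.: The existence of a near-unanimity function is decidable. Algebra Universalis 71(1), 31–54 (2014)
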